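\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\D}{\bm{D}}
\newcommand{\G}{\bm{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gw}{gw}

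\begin{document}

\title{\Large\bf Cosparse Reconstruction via $\ell_1-\alpha\ell_2$-Analysis with Large $\alpha$:\\ Exact Phase Transition and Separation from All Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1-\alpha\ell_2$-analysis model for tight frames has been studied for $0<\alpha\le1$. We ask how large $\alpha$ should be when the frame is redundant, and how many measurements the $\ell_2$ term then saves. For random tight frames of redundancy $\varsigma$ in $\R^n$, random signals of cosparsity $\kappa n$ and Gaussian measurements, we find the exact phase transition for an explicit range of $\alpha$ that reaches order $\sqrt n$. Every $\alpha=o(\sqrt n)$ has the transition of $\ell_1$-analysis, which for large $\varsigma$ saves a fraction $\sim\kappa^2/\varsigma^2$ of the $n$ measurements. The best $\alpha$ saves a fraction $\sim\frac{2}{\pi-2}\kappa^2/\varsigma$, stably under noise. A saving of order $\kappa^2/\varsigma$ is attained by solving a bounded number of linear programs. In contrast, no convex regularizer saves more than $\kappa^2/(\varsigma(\varsigma-\kappa))$, even if it is designed for the frame.
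\end{abstract}

\section{Introduction}\label{s1}

\subsection{Cosparse Signal Reconstruction}

Let $\D=[\bm d_1,\dots,\bm d_d]\in\R^{n\times d}$ be a tight frame, $\D\D^\top=\bm I_n$. A signal $\x_0\in\R^n$ is $\ell$-cosparse if $\ell$ entries of $\D^\top\x_0$ vanish. The usual way to recover it from $\bm b=\A\x_0+\bm e\in\R^m$ is to minimize $\|\D^\top\x\|_1$ \cite{CENR,NDEG}. Put $f_\alpha(\z)=\|\z\|_1-\alpha\|\z\|_2$. For $0<\alpha\le1$, Li, Ge and Geng \cite{LGG} proposed the $\ell_1-\alpha\ell_2$-ASSO and its relaxation, the $\ell_1-\alpha\ell_2$-RASSO:
\begin{align}
&\min_{\x}\ \lambda f_\alpha(\D^\top\x)+\tfrac12\|\A\x-\bm b\|_2^2,\label{ASSO}\\
&\min_{\x,\z}\ \lambda f_\alpha(\z)+\tfrac12\|\A\x-\bm b\|_2^2+\tfrac\rho2\|\D^\top\x-\z\|_2^2.\label{RASSO}
\end{align}
The noiseless version is
\begin{equation}\label{P}
\min_{\x}\ f_\alpha(\D^\top\x)\quad\text{subject to}\quad\A\x=\A\x_0.
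\end{equation}

The bound $\alpha\le1$ keeps $f_\alpha$ nonnegative at $1$-sparse vectors. For a redundant frame in general position, however, every nonzero $\D^\top\x$ has more than $d-n$ nonzero entries. We therefore ask: \emph{how large should $\alpha$ be for a redundant frame, and what does the $\ell_2$ term then gain over convex methods?} The $\D$-RIP conditions of \cite{LGG} cannot decide this, because for such frames they fail whenever $d\ge2n$ and $m<n$.

We answer the question for the ensemble of \cite[Section 5.1]{LGG}, which is adapted from \cite{NDEG}. It is defined in \cite{LGG} for all $d$, but simulated only for $d=n$.

\begin{definition}\label{model}
The frame $\D$ is uniformly distributed among the $n\times d$ matrices with orthonormal rows. The cosupport $\Lambda$ is an independent uniform $\ell$-subset of $\{1,\dots,d\}$. The signal $\x_0$ is a standard Gaussian vector in
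$V_\Lambda=\{\x:\ip{\bm d_i}{\x}=0,\ i\in\Lambda\}$.
The matrix $\A$ is independent of these and has i.i.d.\ $N(0,1/m)$ entries. We put $S=\Lambda^c$, $s=d-\ell$ and $\mu=\sqrt{2/\pi}$, take $\alpha=\alpha_n\ge0$, and let $n\to\infty$ with
\[
\frac dn\to\varsigma\in[1,\infty),\qquad\frac\ell n\to\kappa\in(0,1),\qquad\frac mn\to\varrho\in(0,1),\qquad\frac{\alpha}{\mu\sqrt s}\to\beta\in[0,\infty).
\]
\end{definition}

The whole range $0\le\alpha\le1$ corresponds to $\beta=0$. Since $n$ measurements always suffice, we call $1-\varrho$ the \emph{saving}.

\subsection{Phase Transitions and Convex Barriers}

For $d=n$ and $\alpha=0$, the threshold is the Donoho--Tanner curve \cite{DT}. Stojnic \cite{Sto} derived it from Gordon's theorem \cite{Gor}, and we use the same method. Every convex program has its transition at a statistical dimension \cite{ALMT}, but this is hard to evaluate for redundant frames. In the setting of Definition \ref{model}, the bound of Kabanava, Rauhut and Zhang \cite[Theorem 6]{KRZ} shows that $\ell_1$-analysis saves at least $\frac2\pi\kappa^2/\varsigma^2$. Genzel, Kutyniok and M\"arz \cite{GKM} gave a finer sufficient condition. It is numerically accurate for random frames, and they left its tightness open. Giryes, Plan and Vershynin \cite{GPV} showed that no method is stable when $m$ is of the order of a small subspace dimension $n-\ell$.

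In simulations, greedy and message passing methods outperform $\ell_1$-analysis on random frames \cite{NDEG,BSR}. For $d=n$, reweighting provably improves the $\ell_1$ threshold for Gaussian amplitudes \cite{KXAH}. Values $\alpha>1$ occur in algorithms for the ratio $\ell_1/\ell_2$ \cite{WYRL}. Guarantees for all stationary points of nonconvex programs, without sharp thresholds, appear in \cite{LW}.

Celentano and Montanari \cite{CM} proved lower bounds for permutation invariant convex penalties. Traonmilin, Gribonval and Vaiter \cite{TGV} studied optimal convex regularizers for uniform recovery. We know of no earlier explicit formula for the exact transition when $\varsigma>1$, even for $\alpha=0$. Nor do we know of a bound showing that $\ell_1$-analysis is nearly optimal among all convex regularizers adapted to a frame.

\subsection{Contributions}

Let $Z\sim N(0,1)$, $q_0(t)=\PP(|Z|>t)$ and $q_j(t)=\E(|Z|-t)_+^j$ for $j=1,2$. Define
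\begin{align}
\Psi(W)&=1-\kappa+\min_{t\ge0}\big\{(\varsigma-\kappa)Wt^2+\kappa q_2(t)\big\},\qquad W>0,\label{Psi}\\
W(\varrho,\beta)&=1-\mu^2+\mu^2(1-\beta)^2\,\frac{\varrho+\varsigma-1}{\varrho}.\label{W}
\end{align}
The function $\Psi$ is continuous and strictly increasing, with values in $(1-\kappa,1)$. Hence the equation
\begin{equation}\label{curve}
\varrho=\Psi(W(\varrho,\beta))
\end{equation}
has a unique solution $\varrho_\beta$, and $\varrho_\beta$ is strictly decreasing in $\beta\in[0,1]$. Our contributions are the following.

\begin{enumerate}
\item[(i)] The phase transition of \eqref{P} is exactly $\varrho_\beta$, for a range that contains $0\le\beta\le\max\{2/5,\,1-\kappa/\varsigma\}$ (Theorem \ref{thm1}). Above it, \eqref{ASSO} and \eqref{RASSO} are stable. No $\alpha$ succeeds below $\varrho_1$. Consequently, as $\varsigma\to\infty$, the saving is $\sim\kappa^2/\varsigma^2$ for $\alpha\le1$ and $\sim\frac2{\pi-2}\kappa^2/\varsigma$ for the best $\alpha$.

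\item[(ii)] In a smaller range of $\beta$, the signal is the only stationary point as soon as $\varrho>\varrho_\beta$. The difference of convex algorithm then finds it in a number of steps independent of $n$ (Theorem \ref{thm2}). This range still gives a saving of order $\kappa^2/\varsigma$.

\item[(iii)] No convex regularizer saves more than $\kappa^2/(\varsigma(\varsigma-\kappa))$ (Theorem \ref{thm3}). So $\ell_1$-analysis is optimal among convex regularizers as $\varsigma\to\infty$, including the constant. The saving of $\ell_1-\alpha\ell_2$-analysis is larger by a factor of order $\varsigma$.
\end{enumerate}

The product in \eqref{W} shows the mechanism. Redundancy acts as a rescaling of the single direction $\D^\top\x_0$ (Lemma \ref{reduce}). To first order, the $\ell_2$ term rescales the same direction in the opposite sense.

\subsection{Notations and Organization}

We write $\|\cdot\|$ for $\|\cdot\|_2$, $\delta=\kappa/\varsigma$ and $\z_0=\D^\top\x_0/\|\x_0\|$. Soft thresholding $\eta_t(v)=\sgn(v)(|v|-t)_+$ acts entrywise, and $\bm P_F$ is the orthogonal projection onto $F$. The Gaussian width is $\gw(\cT)=\E\sup_{\bm u\in\cT}\ip{\g}{\bm u}$, where $\g$ is a standard Gaussian vector independent of everything else. ``W.h.p.'' means with probability tending to one, and random $o(1)$ terms tend to zero in probability. Constants $c,C>0$ may depend on $\varsigma,\kappa,\varrho,\beta$ unless they are called absolute.

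A feasible $\x\ne\bm0$ is \emph{stationary} for \eqref{P} if $\D\bm v-\alpha\x/\|\x\|\perp\ker\A$ for some $\bm v\in\partial\|\cdot\|_1(\D^\top\x)$. Nonzero local minimizers are stationary.

Section \ref{s2} collects the tools, and Section \ref{s3} proves the phase transition. Section \ref{s4} treats the algorithm and Section \ref{s5} the convex regularizers. Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We use Gordon's theorem in the following form, see \cite{Gor} or \cite[Theorem 2]{KRZ}.

\begin{lemma}\label{gordon}
Let $\cT$ be a subset of the unit sphere and let $\G$ be a standard Gaussian matrix with $k$ rows. For $r>0$, with probability at least $1-e^{-r^2/2}$,
\[
\inf_{\bm u\in\cT}\|\G\bm u\|>\sqrt{k-1}-\gw(\cT)-r.
\]
In particular, if $\gw(\cT)\le(1-c)\sqrt k$ and $k\to\infty$, then a uniformly random subspace of codimension $k$ misses $\cT$ w.h.p.
\end{lemma}

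We next merge the frame and the measurements into one Gaussian matrix. Let $p=d-n$ and $M=m+p$. We may assume that $\Range(\D^\top)=\ker\bm B$ and $\A=m^{-1/2}\G_1\D^\top$. Here $\bm B\in\R^{p\times d}$ and $\G_1\in\R^{m\times d}$ are standard Gaussian, and $\G_1$ is independent of $(\bm B,\D,\Lambda,\x_0)$. We condition on $\Lambda$ except in Section \ref{s5}. Let $\bm R$ be the $M\times d$ matrix obtained by stacking $\G_1$ on $\bm B$. Then
\begin{equation}\label{R}
\ker\bm R=\D^\top\ker\A,\qquad\|\bm R\h\|=\sqrt m\,\|\A\D\h\|\quad\text{for }\h\in\Range(\D^\top).
\end{equation}

\begin{lemma}\label{reduce}
To prove that a property of $(\z_0,\bm R^\top\bm R)$ holds w.h.p., we may assume that
\[
\bm R=\G\bm T,\qquad\bm T=\bm I_d-(1-\theta)\z_0\z_0^\top.
\]
Here $\G,\z_0,\theta$ are independent, $\G$ is an $M\times d$ standard Gaussian matrix, $\z_0$ is uniform on the unit sphere of $\R^S$, and $\theta\in(0,1]$ satisfies $\theta^2=\varrho/(\varrho+\varsigma-1)+o(1)$.
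\end{lemma}

\begin{proof}
Compare the true law $\PP$ of $(\bm B,\z_0)$ with the following law $\mathbb Q$: the vector $\z_0$ is uniform on the sphere of $\R^S$, and $\bm B=\G_2(\bm I_d-\z_0\z_0^\top)$ with an independent standard Gaussian $\G_2$. The two laws agree if $p=0$.

For $p\ge1$, write the columns indexed by $S$ as $\bm B_S=\bm\Sigma^{1/2}\bm O$, where $\bm\Sigma=\bm B_S\bm B_S^\top$. Both laws are invariant under the orthogonal group of $\R^S$. Hence, under both, the rows of $\bm O$ and $\z_0$ form a uniform orthonormal $(p+1)$-tuple independent of $\bm\Sigma$, and $\bm B_\Lambda$ is an independent standard Gaussian matrix. The matrix $\bm\Sigma$ is Wishart, with $s$ degrees of freedom under $\PP$ and $s-1$ under $\mathbb Q$. So $d\PP/d\mathbb Q$ is proportional to $(\det\bm\Sigma)^{1/2}$. Under $\mathbb Q$, the latter is a product of independent $\chi_j$ variables, $s-p\le j\le s-1$. Since $\E\chi_j\ge j/\sqrt{j+1}$,
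\[
\E_{\mathbb Q}\Big(\frac{d\PP}{d\mathbb Q}\Big)^2\le\prod_{j=s-p}^{s-1}\frac{j+1}{j}=\frac{s}{n-\ell}=O(1).
\]
By the Cauchy--Schwarz inequality, it suffices to work under $\mathbb Q$.

Let $\G_0$ be $\G_1$ stacked on $\G_2$. Under $\mathbb Q$,
\[
\bm R=\G_0(\bm I_d-\z_0\z_0^\top)+\y\z_0^\top,\qquad\y=(\G_1\z_0,\bm0).
\]
Put $\theta=\|\G_1\z_0\|/\|\G_0\z_0\|$. This ratio is independent of $\z_0$ and of $\|\G_0\z_0\|$, and $\theta^2=m/M+o(1)$. Multiply $\bm R$ on the left by an independent Haar orthogonal matrix, which preserves $\bm R^\top\bm R$. The first summand keeps its law, and $\y$ becomes $\theta$ times an independent standard Gaussian vector. This is the stated form.
\end{proof}

From now on, unless stated otherwise, $W=W(\varrho_\beta,\beta)$ and $t>0$ is the corresponding minimizer in \eqref{Psi}. Put
\[
Q=\frac{\kappa q_2(t)}{\varsigma-\kappa},\qquad K=\sqrt{1+(1-\mu^2)t^2+Q}.
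\]
The optimality of $t$ and equation \eqref{curve} read
\begin{equation}\label{ident}
(\varsigma-\kappa)Wt=\kappa q_1(t),\qquad
\frac{K^2}{\varrho_\beta+\varsigma-1}+\frac{\mu^2t^2(1-\beta)^2}{\varrho_\beta}=\frac1{\varsigma-\kappa}.
\end{equation}

\begin{definition}\label{adm}
Given $\varsigma,\kappa,\beta$, a number $\gamma\in[0,1]$ is \emph{admissible} if
\begin{equation}\label{admeq}
\gamma K^2+\gamma(1-\gamma)\mu^2t^2\le1+t^2/3.
\end{equation}
\end{definition}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] We have
$\displaystyle\frac{\mu^2\kappa^2}{(\varsigma-\kappa)W+\kappa}\le1-\varrho_\beta\le\frac{\mu^2\kappa^2}{(\varsigma-\kappa)W}$.
\item[(ii)] We have $K^2\le1/(1-\delta)$, and every $\gamma\in[0,1-\delta]$ is admissible.
\item[(iii)] If $\beta\le2/5$, then $\beta$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Insert $2\mu v-v^2\le1-q_2(v)\le2\mu v$ into \eqref{Psi} and optimize over $v$.

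(ii) Comparing $t$ with $0$ in \eqref{Psi} gives $Wt^2+Q\le\delta/(1-\delta)$. Now use $W\ge1-\mu^2$ and $\gamma(1-\gamma)\mu^2<1/3$.

(iii) For $\gamma=\beta$, the left side of \eqref{admeq} is $\beta(1+Q)+\beta(1-\mu^2\beta)t^2$, and $\beta(1-\mu^2\beta)<3/10$. It remains to prove $\beta(1+Q)\le1$.

The Mills ratio bound gives $vq_1(v)\le q_0(v)$. Thus $tq_2(t)=2t\int_t^\infty q_1\le2q_1(t)$, and $Q\le2W$ by \eqref{ident}. Also $\varrho_\beta\ge\kappa q_2(t)\ge(\varsigma-1)Q$, so
\[
W\le1-\mu^2+\mu^2(1-\beta)^2(1+1/Q).
\]
Suppose that $\beta(1+Q)>1$. Then $1+1/Q<1/(1-\beta)$, so $W\le1-\mu^2\beta$. This gives $\beta(1+Q)\le\beta+2\beta(1-\mu^2\beta)<1$, a contradiction.
\end{proof}

The next inequality is what turns local optimality into global optimality.

\begin{lemma}\label{scalar}
Let $\gamma$ be admissible and $\xi\in\R$. Put $u=\xi+\mu t(1-\gamma)$, $\sigma=\sqrt{1+u^2}$ and $\psi(u)=\big(\E(\sigma|Z|-t)_+^2+Q\big)^{1/2}$. Then
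\[
\psi(u)\le\sqrt{\xi^2+K^2}-\mu t\gamma.
\]
\end{lemma}

\begin{proof}
We first show that for every $r>0$,
\begin{equation}\label{q2}
q_2(r)\le1+r^2-2\mu r\sqrt{1+r^2/3}.
\end{equation}
For $v\ge0$ let $\phi(v)=\E|Z+rv|=rv+q_1(rv)$ and $\Delta(v)=q_0(\sqrt3v)-(1-v)_+$. The function $\Delta$ vanishes at $0$, is convex on $[0,1]$, is positive on $[1,\infty)$, and satisfies $\int_0^\infty v\Delta(v)\,dv=0$. So it changes sign once, from negative to positive. Since $\phi'(v)/v=r\PP(|Z|\le rv)/v$ is decreasing, $\int_0^\infty\phi'\Delta\le0$. This means
\[
\mu\sqrt{1+r^2/3}=\E\phi(|Z|/\sqrt3)\le\int_0^1\phi(v)\,dv=\frac{1+r^2-q_2(r)}{2r},
\]
which is \eqref{q2}.

Let $P=1+t^2/3$. Taking $r=t/\sigma$ in \eqref{q2} gives
\[
\psi(u)^2\le(u-\mu t)^2+K^2-2\mu t\big(\sqrt{u^2+P}-u\big).
\]
Let $Y=\sqrt{\xi^2+K^2}-\xi$, so that $Y^2+2\xi Y=K^2$. By \eqref{admeq},
\[
(\gamma Y)^2+2u\gamma Y=\gamma K^2+\gamma(1-\gamma)(2\mu tY-Y^2)\le P.
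\]
Hence $\gamma Y\le\sqrt{u^2+P}-u$. As $u-\mu t=\xi-\mu t\gamma$, we get
\[
\psi(u)^2\le(\xi-\mu t\gamma)^2+K^2-2\mu t\gamma Y=\big(\sqrt{\xi^2+K^2}-\mu t\gamma\big)^2.
\]
Since $\psi>0$, the last bracket never vanishes. It is positive for large $\xi$, and therefore for all $\xi$.
\end{proof}

\section{Main Result on the Phase Transition}\label{s3}

\subsection{Auxiliary Propositions}

For $\z\in\R^d$ write $\z=a\z_0+\w$ with $\w\perp\z_0$, and put $\h=\z-\z_0=\tau\z_0+\w$, where $\tau=a-1$. Define
\begin{align*}
\cJ(\z)&=s^{-1/2}\big(t\|\z\|_1-ta\|\z_0\|_1-\ip\g\w\big)+K\|\w\|,\\
\cV(\z)&=ts^{-1/2}\min_{\bm v\in\partial\|\cdot\|_1(\z)}\big(\|\z_0\|_1-\ip{\bm v}{\z_0}\big)\ge0.
\end{align*}
We have $\|\z_0\|_1/\sqrt s=\mu+o(1)$ and $\|\z\|-1=(\|\z\|-a)+\tau$. Therefore, uniformly in $\z$,
\begin{equation}\label{master}
\frac{t}{\sqrt s}\big(f_\alpha(\z)-f_\alpha(\z_0)\big)=\cJ(\z)-\mu t\beta(\|\z\|-a)+\frac{\ip\g\w}{\sqrt s}-K\|\w\|+\mu t(1-\beta)\tau+o(1)\|\h\|.
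\end{equation}

\begin{proposition}\label{compare}
There is an absolute constant $C_0\ge4$ such that the following hold w.h.p.\ for each fixed $\epsilon>0$.
\begin{description}
\item[(i)] If $\gamma$ is admissible, then $\cJ(\z)\ge\mu t\gamma(\|\z\|-a)-\epsilon\|\h\|$ for all $\z$.
\item[(ii)] If $\beta\le1-C_0\sqrt\delta$, then for all $\z$ with $\|\z\|\ge1/2$,
\begin{equation}\label{JV}
\cJ(\z)+\cV(\z)\ge\mu t\beta\big(1+\|\z\|^{-1}\big)(\|\z\|-a)-\epsilon\|\h\|.
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proposition}\label{escape}
Let $\varrho>\varrho_\beta$. There are $\epsilon,c>0$ with the following property. Let $\cB\subset\R^d\setminus\{\bm0\}$ depend only on $\z_0$, and suppose that w.h.p.
\begin{equation}\label{badset}
s^{-1/2}\ip\g\w\le K\|\w\|+\mu t|1-\beta||\tau|+3\epsilon\|\h\|\quad\text{for all }\h\in\cB.
\end{equation}
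Then w.h.p.\ $\|\A\D\h\|\ge c\|\h\|$ for all $\h\in\cB\cap\Range(\D^\top)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{reduce}, and let $\cT=\{\bm T\h/\|\bm T\h\|:\h\in\cB\}$. We have $\|\bm T\h\|^2=\|\w\|^2+\theta^2\tau^2\ge\theta^2\|\h\|^2$. So \eqref{badset} and the Cauchy--Schwarz inequality give
\[
\sup_{\bm u\in\cT}\ip\g{\bm u}\le|\ip\g{\z_0}|+\sqrt s\Big(\sqrt{K^2+\mu^2t^2(1-\beta)^2/\theta^2}+3\epsilon/\theta\Big).
\]
By \eqref{ident} and $\varrho>\varrho_\beta$, the quantity $\frac sM\big(K^2+\mu^2t^2(1-\beta)^2/\theta^2\big)$ has a limit smaller than $1$. Thus, for small $\epsilon$, the supremum is at most $(1-c)\sqrt M$ w.h.p.

Given $(\z_0,\theta)$, the supremum is a $1$-Lipschitz function of $\g$, so its variance is at most $1$. Hence $\gw(\cT)\le(1-c)\sqrt M+2$ w.h.p.\ over $(\z_0,\theta)$. Lemma \ref{gordon} now gives $\|\bm R\h\|\ge\frac c2\theta\sqrt M\|\h\|$ on $\cB$ w.h.p., and \eqref{R} finishes the proof.
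\end{proof}

\subsection{The Exact Threshold}

\begin{theorem}\label{thm1}
Consider the ensemble of Definition \ref{model}.
\begin{description}
\item[(i)] If $\varrho<\varrho_\beta$, then w.h.p.\ $\x_0$ is not a stationary point of \eqref{P}. If $\varrho<\varrho_1$, then w.h.p.\ this holds for all $\alpha\in\R$ simultaneously.
\item[(ii)] Let $\varrho>\varrho_\beta$ and let $\beta$ be admissible, for instance $\beta\le\max\{2/5,\,1-\kappa/\varsigma\}$. Then w.h.p., for all $\x\in\R^n$,
\begin{equation}\label{growth}
f_\alpha(\D^\top\x)-f_\alpha(\D^\top\x_0)\ge\sqrt n\,\big(c\|\x-\x_0\|-C\|\A(\x-\x_0)\|\big).
\end{equation}
In particular, $\x_0$ is the unique global minimizer of \eqref{P}.
\end{description}
\end{theorem}

\begin{corollary}\label{noise}
In the setting of Theorem \ref{thm1}(ii), the following holds w.h.p.\ for all $\bm e\in\R^m$ and $\lambda,\rho>0$. Problems \eqref{ASSO} and \eqref{RASSO} have minimizers, and each minimizer satisfies
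\[
\|\hat\x-\x_0\|\le C\Big(\lambda\sqrt n+\frac{\|\bm e\|^2}{\lambda\sqrt n}+\frac{\lambda\sqrt n}{\rho}\Big).
\]
The last term is absent for \eqref{ASSO}.
\end{corollary}

\begin{remark}
For $\varsigma=1$ and $\beta=0$ we have $W=1$, and \eqref{curve} is the Donoho--Tanner curve. For $\varsigma>1$, the number $\varrho_0$ is the exact threshold of $\ell_1$-analysis, which \cite{KRZ,GKM} bound from above. All $\alpha=o(\sqrt n)$ share this threshold, and every admissible $\beta>0$ strictly lowers it.
\end{remark}

\begin{remark}\label{large}
By Lemma \ref{basic}(i), as $\varsigma\to\infty$ and uniformly in $\beta$ and $\kappa$,
\[
1-\varrho_\beta=\big(1+O(1/\varsigma)\big)\frac{2\kappa^2}{\varsigma\,\big(\pi-2+2(1-\beta)^2\varsigma\big)}.
\]
Hence $1-\varrho_0\sim\kappa^2/\varsigma^2$, while $1-\varrho_{1-\delta}\sim1-\varrho_1\sim\frac2{\pi-2}\kappa^2/\varsigma$. The explicit choice
\[
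\alpha=\frac sd\sqrt{\frac{2s}{\pi}}
\]
is therefore asymptotically optimal, even among choices of $\alpha$ that depend on the data.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
By homogeneity we may rescale so that $\|\x_0\|=1$.

(i) Apply Lemma \ref{reduce}. If $\x_0$ is stationary, there is $\bm v\in\partial\|\cdot\|_1(\z_0)$ with $\bm v-\alpha\z_0\perp\ker\bm R$. Equivalently, $\bm u=\bm T^{-1}(\bm v-\alpha\z_0)\in\Range(\G^\top)$. This vector satisfies $\|\bm u_\Lambda\|_\infty\le1$, $\bm u_S\in F:=\operatorname{span}\{\z_0,\sgn\z_0\}$ and
\begin{equation}\label{uS}
\|\bm u_S\|^2=s-\|\z_0\|_1^2+\theta^{-2}(\|\z_0\|_1-\alpha)^2=s\big(W(\varrho,\beta)+o(1)\big).
\end{equation}
Since $\varrho<\varrho_\beta$, we can fix $0<W'<W(\varrho,\beta)$ with $\varrho<\Psi(W')$. It suffices to show that $\Range(\G^\top)$ misses
\[
\cT=\big\{\bm u:\|\bm u\|=1,\ \bm u_S\in F,\ \|\bm u_S\|\ge\sqrt{sW'}\,\|\bm u_\Lambda\|_\infty\big\}.
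\]

Let $r$ be the minimizer in \eqref{Psi} for $W'$, so that $(\varsigma-\kappa)W'r=\kappa q_1(r)$. For $\bm u\in\cT$,
\begin{align*}
\ip\g{\bm u}&\le\|\bm P_F\g\|+\|\g_\Lambda-\eta_r(\g_\Lambda)\|\,\|\bm u_\Lambda\|+\|\eta_r(\g_\Lambda)\|_1\frac{\|\bm u_S\|}{\sqrt{sW'}}\\
&\le\|\bm P_F\g\|+\Big(\|\g_\Lambda-\eta_r(\g_\Lambda)\|^2+\frac{\|\eta_r(\g_\Lambda)\|_1^2}{sW'}\Big)^{1/2}.
\end{align*}
Since $\E\min\{|Z|,r\}^2=1-q_2(r)-2rq_1(r)$, Jensen's inequality gives
\[
\limsup\frac{\gw(\cT)^2}{n}\le\kappa\big(1-q_2(r)-2rq_1(r)\big)+\frac{\kappa^2q_1(r)^2}{(\varsigma-\kappa)W'}=1-\Psi(W')<1-\varrho.
\]
The subspace $\Range(\G^\top)$ has codimension $n-m$, so Lemma \ref{gordon} applies.

For the second assertion, the first equality in \eqref{uS} gives $\|\bm u_S\|^2\ge s-\|\z_0\|_1^2=s(W(\varrho,1)+o(1))$ for every $\alpha$. So a single set $\cT$ serves for all $\alpha$.

(ii) Take $\epsilon$ from Proposition \ref{escape}, and let
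\[
\cB=\{\h\ne\bm0:f_\alpha(\z_0+\h)-f_\alpha(\z_0)\le\epsilon t^{-1}\sqrt s\,\|\h\|\}.
\]
Identity \eqref{master} and Proposition \ref{compare}(i) with $\gamma=\beta$ give \eqref{badset}. Let $\h=\D^\top(\x-\x_0)$. If $\h\notin\cB$, then \eqref{growth} is immediate. If $\h\in\cB$, then $\|\A(\x-\x_0)\|\ge c\|\x-\x_0\|$ by Proposition \ref{escape}. In that case \eqref{growth} holds for large $C$, because $f_\alpha$ has Lipschitz constant at most $\sqrt d+\alpha=O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{noise}]
Let $L$ be the objective of \eqref{ASSO}, and put $r=\|\A(\x-\x_0)\|$. By \eqref{growth},
\begin{align*}
L(\x)-L(\x_0)&\ge c\lambda\sqrt n\|\x-\x_0\|-(C\lambda\sqrt n+\|\bm e\|)r+\tfrac12r^2\\
&\ge c\lambda\sqrt n\|\x-\x_0\|-\tfrac12(C\lambda\sqrt n+\|\bm e\|)^2.
\end{align*}
This gives coercivity and the error bound. The objective of \eqref{RASSO} equals $L(\x_0)$ at $(\x_0,\D^\top\x_0)$. By the Lipschitz bound, it is everywhere at least $L(\x)+\frac\rho4\|\D^\top\x-\z\|^2-\lambda^2(\sqrt d+\alpha)^2/\rho$. So the same argument applies.
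\end{proof}

\section{Algorithm and Finite Convergence}\label{s4}

We solve \eqref{P} by the difference of convex algorithm, which was used for $\ell_1-\ell_2$ minimization in \cite{YLHX}. Each step is a linear program, and the first step is $\ell_1$-analysis.

\medskip
\noindent\rule{\textwidth}{1pt}
\centerline{\bf Algorithm 1}
{\bf Input:} $\A$, $\D$, $\bm b=\A\x_0$, $\alpha$. Set $\bm u^0=\bm0$. For $k=0,1,2,\dots$:

{\bf Step 1:} Choose $\x^{k+1}\in\arg\min\{\|\D^\top\x\|_1-\alpha\ip{\bm u^k}{\x}:\A\x=\bm b\}$.

{\bf Step 2:} Set $\bm u^{k+1}=\x^{k+1}/\|\x^{k+1}\|$.

\noindent\rule{\textwidth}{1pt}

\begin{theorem}\label{thm2}
Let $\varrho>\varrho_\beta$, and assume that
\[
\beta<\frac{1-\kappa/\varsigma}{1+\varrho^{-1/2}}\qquad\text{or}\qquad\beta\le1-C_0\sqrt{\kappa/\varsigma}.
\]
There is $k_0=k_0(\varsigma,\kappa,\varrho,\beta)$ such that w.h.p.\ $\x_0$ is the only stationary point of \eqref{P}, and $\x^k=\x_0$ for all $k\ge k_0$.
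\end{theorem}

The first condition allows some $\beta>0$ at every point of the phase diagram. Thus Algorithm 1 strictly improves on $\ell_1$-analysis for all $\varsigma$ and $\kappa$.

\begin{proof}
Rescale so that $\|\x_0\|=1$. Every feasible $\x$ has norm at least $\|\bm P_{\Range(\A^\top)}\x_0\|=\sqrt\varrho+o(1)$. In the first case, fix $0<N_0<\sqrt\varrho$ with $\beta(1+1/N_0)\le1-\delta$. In the second case $\delta\le1/16$, so $\varrho_\beta>1/2$ by Lemma \ref{basic}(i), and we put $N_0=1/2$.

In both cases, w.h.p.\ all feasible points have norm at least $N_0$, and \eqref{JV} holds for $\|\z\|\ge N_0$. In the first case, \eqref{JV} follows from Proposition \ref{compare}(i) with $\gamma=1-\delta$ and from $\cV\ge0$. Also $\beta\le1-\delta$, so Theorem \ref{thm1}(ii) applies.

For $\bm v\in\partial\|\cdot\|_1(\z)$ we have
\[
\Big\langle\bm v-\alpha\frac{\z}{\|\z\|},\h\Big\rangle=f_\alpha(\z)-f_\alpha(\z_0)+\big(\|\z_0\|_1-\ip{\bm v}{\z_0}\big)-\alpha\frac{\|\z\|-a}{\|\z\|}.
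\]
Take $\epsilon$ from Proposition \ref{escape}. Let $\cB$ consist of those $\h\ne\bm0$ for which $\|\z\|\ge N_0$ and the left side is at most $\epsilon t^{-1}\sqrt s\|\h\|$ for some such $\bm v$. By \eqref{master}, \eqref{JV} and $\|\z\|-a\le2\|\h\|$, this set satisfies \eqref{badset}. Hence it misses $\D^\top\ker\A$ w.h.p. That is, for every feasible $\x$ and every $\bm v\in\partial\|\cdot\|_1(\D^\top\x)$,
\begin{equation}\label{aim}
\big\langle\D\bm v-\alpha\x/\|\x\|,\ \x-\x_0\big\rangle\ge c\sqrt n\,\|\x-\x_0\|.
\end{equation}
So no $\x\ne\x_0$ is stationary.

Write $F(\x)=f_\alpha(\D^\top\x)$. The objective in Step 1 dominates $F$, which is coercive on the feasible set by \eqref{growth}. So the iterates exist. If $\alpha=0$, they all equal $\x_0$. Let $\alpha>0$. Then $F(\x^1)\le\|\D^\top\x_0\|_1=F(\x_0)+\alpha$. For $k\ge1$, comparing $\x^{k+1}$ with $\x^k$ in Step 1 gives
\[
F(\x^{k+1})\le F(\x^k)-\tfrac\alpha2\|\x^{k+1}\|\,\|\bm u^{k+1}-\bm u^k\|^2.
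\]
Since $F\ge F(\x_0)$ on the feasible set, $\sum_{k\ge1}\|\bm u^{k+1}-\bm u^k\|^2\le2/N_0$.

By optimality in Step 1, $\D\bm v-\alpha\bm u^k\perp\ker\A$ for some $\bm v\in\partial\|\cdot\|_1(\D^\top\x^{k+1})$. If $\x^{k+1}\ne\x_0$, then \eqref{aim} gives $\|\bm u^{k+1}-\bm u^k\|\ge c\sqrt n/\alpha\ge c'$. This can happen at most $2/(N_0c'^2)$ times. Once an iterate equals $\x_0$, all later ones do, because $F$ does not increase and $\x_0$ is its unique feasible minimizer.
\end{proof}

\section{Comparison with All Convex Regularizers}\label{s5}

Let $J:\R^n\to\R$ be any convex function. It may depend measurably on $\D$ and on $\ell,m$, but not on $\Lambda$, $\x_0$ or $\A$. We assume no symmetry or tractability. For example, $J$ may be the gauge of the convex hull of all $\ell$-cosparse unit vectors.

\begin{theorem}\label{thm3}
In the ensemble of Definition \ref{model}, every sequence of such functions satisfies
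\[
\limsup_{n\to\infty}\PP\big(\x_0\text{ is the unique minimizer of }J\text{ on }\{\x:\A\x=\A\x_0\}\big)\le\frac{\kappa}{\sqrt{\varsigma(\varsigma-\kappa)(1-\varrho)}}.
\]
In particular, recovery w.h.p.\ requires $1-\varrho\le\kappa^2/(\varsigma(\varsigma-\kappa))$.
\end{theorem}

\begin{corollary}\label{sep}
There is an absolute constant $c_0>0$ with the following property. Let $\varsigma\ge C_0^2$, $\varrho=1-c_0\kappa^2/\varsigma$ and $\beta=1-C_0\sqrt{\kappa/\varsigma}$. Then Algorithm 1 recovers $\x_0$ w.h.p., whereas every convex regularizer succeeds with probability at most $(c_0(\varsigma-\kappa))^{-1/2}+o(1)$.
\end{corollary}

\begin{proof}
Here $\varrho_\beta>1/2$, so $W\le1+2C_0^2$. By Lemma \ref{basic}(i), the choice $c_0=\mu^2/(2+4C_0^2)$ gives $\varrho>\varrho_\beta$. Apply Theorems \ref{thm2} and \ref{thm3}.
\end{proof}

\begin{remark}
For the global minimizer, the separation appears already at small redundancy. Let $\varsigma=2$ and $\kappa=0.9$. Solving \eqref{curve} numerically gives $\varrho_0\approx0.82$, and by Theorem \ref{thm3} every convex regularizer needs $\varrho>0.63$. For $\beta=3/4$ one finds $t\approx0.594$. The two sides of \eqref{admeq} with $\gamma=\beta$ are then about $1.10$ and $1.12$, and $\varrho_{3/4}\approx0.60$.
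\end{remark}

The idea behind Theorem \ref{thm3} is that $J$ needs a kink along each hyperplane $\bm d_i^\perp$, while a convex function has at most one strict minimum on any line. A count of lines, as in Crofton's formula, then bounds the total size of the kinks.

Let $V$ be a Euclidean space of dimension $k\ge2$ and let $J:V\to\R$ be convex. Let $\bm\nu_1,\dots,\bm\nu_N\in V$ be pairwise nonparallel unit vectors with $\sum_j\ip{\bm\nu_j}{\y}^2\le\Gamma\|\y\|^2$ on $V$. Let $\x^j$ be standard Gaussian in $H_j=\bm\nu_j^\perp$. Almost surely $J|_{H_j}$ has a gradient $\nabla_j\in H_j$ at $\x^j$, and then
\[
\partial J(\x^j)=\{\nabla_j+a\bm\nu_j:a_j^-\le a\le a_j^+\}
\]
for some numbers $a_j^\pm$. Fix $0<\epsilon<1$. Call $j$ \emph{steep} if $\max|a_j^\pm|>\epsilon\|\nabla_j\|$. Put $\omega_j=(a_j^+-a_j^-)/\|\nabla_j\|$ if $j$ is not steep and $\nabla_j\ne\bm0$, and $\omega_j=0$ otherwise.

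\begin{lemma}\label{kinks}
We have
\[
\sum_j\E\,\omega_j\le(1+\epsilon^2)^{3/2}\sqrt{2\pi k},\qquad\sum_j\PP(j\text{ is steep})\le\frac{14\sqrt{\Gamma N}}{\epsilon}.
\]
\end{lemma}

\begin{proof}
Fix $\g\in V\setminus\{\bm0\}$. Let $E_j(\g)$ be the set of $\x\in H_j\setminus\bigcup_{i\ne j}H_i$ at which both directional derivatives $J'(\x;\pm\g)$ are positive. Such a point is the unique minimizer of $J$ on $\x+\R\g$. So the projections of the sets $E_j(\g)$ onto $\g^\perp$ are disjoint. The projection from $H_j$ has Jacobian $|\ip\g{\bm\nu_j}|/\|\g\|$. It does not increase norms, so it does not decrease the Gaussian density. Since $\g^\perp$ has Gaussian measure one,
\begin{equation}\label{crofton}
\sum_j|\ip\g{\bm\nu_j}|\ \PP\big(\x^j\in E_j(\g)\big)\le\|\g\|.
\end{equation}

Now let $\g$ be standard Gaussian, and condition on $\x^j$ with $\omega_j>0$. The variables $g_0=\ip\g{\nabla_j}/\|\nabla_j\|$ and $g_1=\ip\g{\bm\nu_j}$ are independent standard normals. Up to null sets, $\x^j\in E_j(\g)$ exactly when $-g_0/g_1$ lies in $I_j=(a_j^-,a_j^+)/\|\nabla_j\|\subset[-\epsilon,\epsilon]$. With $\varphi$ the standard normal density,
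\[
\E\big[|g_1|\bm1\{-g_0/g_1\in I_j\}\big]=\int_{I_j}\E[g_1^2\varphi(vg_1)]\,dv=\int_{I_j}\frac{dv}{\sqrt{2\pi}(1+v^2)^{3/2}}\ge\frac{\omega_j}{\sqrt{2\pi}(1+\epsilon^2)^{3/2}}.
\]
Taking expectations in \eqref{crofton} proves the first bound.

For the second bound, let $\y$ be standard Gaussian in $V$. Put $y_j=\ip\y{\bm\nu_j}$ and realize $\x^j=\y-y_j\bm\nu_j$. Call $j$ \emph{active} if some nonzero $\bm\zeta\in\partial J(\x^j)$ satisfies $y_j\ip{\bm\zeta}{\bm\nu_j}\ge\frac\epsilon2\|\bm\zeta\|$. If $j$ is steep, some nonzero subgradient has $|\ip{\bm\zeta}{\bm\nu_j}|\ge\frac\epsilon2\|\bm\zeta\|$. Since $y_j$ is independent of $\x^j$ and $\PP(Z\ge1)>1/7$, we get $\PP(j\text{ is steep})\le7\,\PP(j\text{ is active})$.

Suppose that there are $N'\ge1$ active indices. Let $i$ maximize $J(\x^i)$ among them, and let $\bm\zeta$ be a subgradient that makes $i$ active. For each active $j$, convexity gives $\ip{\bm\zeta}{\x^j-\x^i}\le0$. That is,
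\[
y_j\ip{\bm\zeta}{\bm\nu_j}\ge y_i\ip{\bm\zeta}{\bm\nu_i}\ge\tfrac\epsilon2\|\bm\zeta\|.
\]
Summing over the active $j$ and using the Cauchy--Schwarz inequality, $\epsilon N'/2\le(\Gamma\sum_jy_j^2)^{1/2}$. Hence $\E N'\le2\sqrt{\Gamma N}/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\textbf{Step 1: averaging over the cosupport.}
Fix $0<\epsilon<1/2$. Almost surely, any $n$ columns of $\D$ are linearly independent. For $|\Lambda'|=\ell-1$ and $i\notin\Lambda'$, write $\bm P_{V_{\Lambda'}}\bm d_i=r_i\bm\nu_i$ with $r_i>0$ and $\|\bm\nu_i\|=1$. Call $i$ \emph{regular} for $\Lambda'$ if
\[
r_i^2\ge(1-\epsilon)\frac{n-\ell}{s},\qquad\|\bm d_i\|^2\le(1+\epsilon)\frac nd.
\]
The number $r_i^2$ is a diagonal entry of the projection onto $\D^\top V_{\Lambda'}$, which is a uniform subspace of dimension $n-\ell+1$ in a coordinate space of dimension $s+1$. Likewise, $\|\bm d_i\|^2$ is a diagonal entry of a uniform projection of rank $n$ in $\R^d$. So each given $i$ is regular w.h.p.

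For fixed $\D$ and $\Lambda'$, apply Lemma \ref{kinks} to $J|_{V_{\Lambda'}}$ and the regular indices. Here $k=n-\ell+1$, $N\le s+1$ and $H_i=V_{\Lambda'\cup\{i\}}$. By tightness we may take $\Gamma=s/((1-\epsilon)(n-\ell))$.

For $i\in\Lambda$, define $r_i$, $\bm\nu_i$, $a_i^\pm$, $\omega_i$, regularity and steepness by using $\Lambda'=\Lambda\setminus\{i\}$ and $\x^i=\x_0$. Let $I\subset\Lambda$ be the set of indices that are steep or not regular. Choosing $\Lambda$ and then $i\in\Lambda$ uniformly is the same as choosing $\Lambda'$ and then one of the other $s+1$ indices uniformly. Therefore
\begin{equation}\label{avg}
\E|I|=o(n),\qquad\E\sum_{i\in\Lambda\setminus I}\omega_i\le\frac{\ell}{s+1}(1+\epsilon^2)^{3/2}\sqrt{2\pi(n-\ell+1)}.
\end{equation}

\textbf{Step 2: the width of the subdifferential.}
Let $\nabla$ be the gradient of $J|_{V_\Lambda}$ at $\x_0$. Every $\bm\zeta\in\partial J(\x_0)$ has the form $\bm\zeta=\nabla+\sum_{i\in\Lambda}c_i\bm d_i$, so $\|\bm\zeta\|\ge\|\nabla\|$. Moreover, $c_ir_i=\ip{\bm\zeta}{\bm\nu_i}\in[a_i^-,a_i^+]$. With $\bar c_i=(a_i^++a_i^-)/(2r_i)$, we obtain
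\[
|c_i-\bar c_i|\le\frac{\omega_i\|\bm\zeta\|}{2r_i}\qquad\text{for }i\in\Lambda\setminus I.
\]
Let $F$ be spanned by $\nabla+\sum_{i\in\Lambda\setminus I}\bar c_i\bm d_i$ and the vectors $\bm d_i$, $i\in I$. For $\bm\zeta\ne\bm0$,
\[
\frac{\ip\g{\bm\zeta}}{\|\bm\zeta\|}\le\|\bm P_F\g\|+\sum_{i\in\Lambda\setminus I}\frac{\omega_i}{2r_i}\,|\ip{\bm P_{F^\perp}\g}{\bm d_i}|.
\]
Let $\cT$ be the set of normalized nonzero subgradients, with $\gw(\emptyset)=0$. By \eqref{avg}, regularity and $\frac\mu2\sqrt{2\pi}=1$,
\[
\E\gw(\cT)\le\E\sqrt{|I|+1}+\frac\mu2\,\E\sum_{i\in\Lambda\setminus I}\frac{\|\bm d_i\|}{r_i}\omega_i\le\big(1+O(\epsilon)+o(1)\big)\frac{\kappa\sqrt n}{\sqrt{\varsigma(\varsigma-\kappa)}}.
\]
If $\x_0$ minimizes $J$ on the feasible set but not on $\R^n$, then $\Range(\A^\top)$ meets $\cT$. By Lemma \ref{gordon}, this has probability at most $\PP\big(\gw(\cT)>(1-\epsilon)\sqrt{n-m}\big)+o(1)$. Markov's inequality and $\epsilon\to0$ give the asserted bound for this event.

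\textbf{Step 3: the case $\x_0\in\mathcal K:=\arg\min_{\R^n}J$.}
Apply Step 1 to $\operatorname{dist}(\cdot,\mathcal K)$ in place of $J$, using the zero function if $\mathcal K$ is empty. If $\x_0\in\mathcal K$, then $\nabla=\bm0$, so $a_i^\pm=0$ for $i\in\Lambda\setminus I$. Thus the normal cone of $\mathcal K$ at $\x_0$ lies in $\operatorname{span}\{\bm d_i:i\in I\}$.

W.h.p.\ $|I|<n-m$. Then $\dim\mathcal K>m$, and almost surely $\Range(\A^\top)$ contains no nonzero vector of the normal cone. So $\A\x_0$ is an interior point of $\A\mathcal K$, and hence the image of a relative interior point of $\mathcal K$. As $\dim\mathcal K>m$, the feasible set meets $\mathcal K$ in more than one point. This case therefore contributes $o(1)$.
\end{proof}

\section{Conclusions}\label{s6}

For random tight frames and Gaussian measurements, the $\ell_2$ term moves the phase transition only when $\alpha$ is of order $\sqrt n$. At that scale it multiplies the saving by a factor proportional to the redundancy, which no convex regularizer can do. Two points remain open. At a fixed redundancy, we have not determined the largest $\beta$ for which $\varrho_\beta$ is the threshold of global optimality. For Algorithm 1 we obtain the optimal order $\kappa^2/\varsigma$, but not the constant $2/(\pi-2)$.

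\appendix
\section{The Proof of Proposition \ref{compare}}\label{app}

\textbf{Step 1: points near $\z_0$.}
Let $\bm v_0=\sgn\z_0-\|\z_0\|_1\z_0$. Then $\|\z\|_1\ge a\|\z_0\|_1+\ip{\bm v_0}{\w}+\|\w_\Lambda\|_1$. Also $\ip{\g_\Lambda}{\w_\Lambda}-t\|\w_\Lambda\|_1\le\ip{\eta_t(\g_\Lambda)}{\w_\Lambda}$. Hence
\[
\cJ(\z)\ge\Big(K-s^{-1/2}\big(\|\g_S-t\bm v_0\|^2+\|\eta_t(\g_\Lambda)\|^2\big)^{1/2}\Big)\|\w\|=o(1)\|\w\|
\]
by the law of large numbers. If $\|\h\|\le1/2$, then $\|\z\|-a=\|\w\|^2/(\|\z\|+a)\le\|\h\|^2$. So (i) and (ii) hold for $\|\h\|\le\epsilon_0$, where $\epsilon_0>0$ is a small constant depending on $\epsilon$.

\medskip\noindent\textbf{Step 2: reduction to unit vectors.}
We shall prove that for each $\epsilon'>0$, w.h.p.\ all unit vectors $\z$ satisfy
\begin{align}
\cJ(\z)&\ge\mu t\gamma(1-a)-\epsilon'&&\text{if $\gamma$ is admissible},\label{unit1}\\
\tfrac12\cJ(\z)+\cV(\z)&\ge\tfrac32\mu t\beta(1-a)-\epsilon'&&\text{if }\beta\le1-C_0\sqrt\delta.\label{unit2}
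\end{align}
This suffices. Indeed, $\cJ$ and $\cV$ are positively homogeneous of degrees $1$ and $0$, and $\|\z\|+1\le(1+2/\epsilon_0)\|\h\|$ when $\|\h\|\ge\epsilon_0$. Thus \eqref{unit1} gives (i). For (ii), note that $\beta\le1-\delta$ is admissible. Evaluate at $\z/\|\z\|$, and add $\|\z\|-\frac12$ times \eqref{unit1}, with $\gamma=\beta$, to \eqref{unit2}.

First consider unit vectors with $\|\w\|\le\epsilon_1$. They lie within $2\epsilon_1$ of $\pm\z_0$. W.h.p.\ $\cJ$ is $C$-Lipschitz, with $\cJ(\z_0)=0$ and $\cJ(-\z_0)=2\mu t+o(1)$. Near $-\z_0$, each $\bm v\in\partial\|\cdot\|_1(\z)$ satisfies
\[
-\ip{\bm v}{\z_0}\ge\|\z\|_1-2\epsilon_1\sqrt d\ge\|\z_0\|_1-4\epsilon_1\sqrt d,
\]
so $\cV(\z)\ge2\mu t-C\epsilon_1+o(1)$. Near $\z_0$ we use $\cV\ge0$. Thus both inequalities hold for these vectors if $\epsilon_1$ is a small constant.

\medskip\noindent\textbf{Step 3: proof of \eqref{unit1}.}
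Let $\|\z\|=1$ and $\|\w\|\ge\epsilon_1$. Put $\xi=Ka/\|\w\|$, and define $u,\sigma$ as in Lemma \ref{scalar}. These parameters stay in a fixed compact set. Let
\[
\bm X=\sqrt s\,\z_0,\qquad\bm U=\g+u\bm X,\qquad\y=s^{-1/2}\eta_t(\bm U).
\]
The vector $\bm X_S$ is a standard Gaussian vector times a scalar $1+o(1)$. The uniform law of large numbers, with $u$ and this scalar as parameters, gives $\|\y\|=\psi(u)+o(1)$ uniformly in $u$.

We have $\ip\g\w=\ip{\bm U}\z-ua\sqrt s-a\ip\g{\z_0}$ and $\ip{\bm U}\z-t\|\z\|_1\le\sqrt s\ip\y\z$. Therefore
\[
\cJ(\z)\ge(u-\mu t)a+K\|\w\|-\ip\y\z+o(1)=\sqrt{\xi^2+K^2}-\mu t\gamma a-\ip\y\z+o(1).
\]
By Lemma \ref{scalar},
\begin{equation}\label{slack}
\cJ(\z)\ge\mu t\gamma(1-a)+\big(\|\y\|-\ip\y\z\big)+o(1).
\end{equation}
The bracket is nonnegative, which proves \eqref{unit1}.

\medskip\noindent\textbf{Step 4: proof of \eqref{unit2}.}
In this step, constants are absolute and $\gamma=1-\delta$. Since $\delta\le1/16$, equation \eqref{ident} and Lemma \ref{basic}(ii) give $t\le3\delta$ and $Q\le1$. So $\psi(u)^2\le2\sigma^2$, and w.h.p.\ $0<\|\y\|\le2\sigma$. Hence
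\[
\tfrac12\big(\|\y\|-\ip\y\z\big)=\frac{\big\|\y-\|\y\|\z\big\|^2}{4\|\y\|}\ge\frac1{8\sigma}\sum_{i\in S}\big(y_i-\|\y\|z_i\big)^2.
\]
Consider $i\in S$ with $U_iX_i<0$. If $z_iU_i>0$, then coordinate $i$ contributes $2t|X_i|/s$ to $\cV(\z)$. Otherwise $(y_i-\|\y\|z_i)^2\ge y_i^2$. It follows that
\begin{equation}\label{flip}
\tfrac12\big(\|\y\|-\ip\y\z\big)+\cV(\z)\ge\frac1s\sum_{i\in S}\Phi(X_i,U_i),
\end{equation}
where
\[
\Phi(X,U)=\bm1\{UX<0\}\min\Big\{2t|X|,\frac{(|U|-t)_+^2}{8\sigma}\Big\}.
\]
This function is continuous in $(X,U,\sigma)$ and bounded by $2t|X|$. So the average in \eqref{flip} converges, uniformly in $u$, to $\E\Phi(X,U)$. Here $U=Z+uX$, and $X,Z$ are independent standard normals.

Let $\Theta(v)=1-v/\sqrt{1+v^2}$, so that $\Theta(v)\ge1/(2+2v^2)$. We can write $\sigma X=(u/\sigma)U+Z'$, with $Z'$ standard normal and independent of $U\sim N(0,\sigma^2)$. Then
\[
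\E\big[2t|X|\bm1\{UX<0\}\big]=t\big(\E|X|-\E[X\sgn U]\big)=\mu t\,\Theta(u).
\]
The minimum in $\Phi$ differs from $2t|X|$ only if $(|U|-t)_+^2<16t\sigma|X|\le16t(|U|+|Z'|)$. This forces $|U|\le C\sqrt t(1+|Z'|)$. The density of $U$ is at most $1/\sigma$, so the resulting loss is at most
\[
\frac{2t}{\sigma}\,\E\Big[(|U|+|Z'|)\bm1\big\{|U|\le C\sqrt t(1+|Z'|)\big\}\Big]\le\frac{C't^{3/2}}{\sigma^2}\le2C't^{3/2}\Theta(u).
\]

Finally, $1-a=\Theta(\xi/K)$, $u=\xi+\mu t\delta$ and $|(\log\Theta)'(v)|\le2/\sqrt{1+v^2}$. Integrating from $\xi/K$ to $\xi$ and then to $u$ gives
\[
\Theta(u)\ge K^{-2}e^{-2\mu t\delta}(1-a)\ge(1-C\delta)(1-a).
\]
Thus $\E\Phi(X,U)\ge\mu t(1-C_1\sqrt\delta)(1-a)$ for an absolute constant $C_1$. Combining this with \eqref{slack} and \eqref{flip},
\[
\tfrac12\cJ(\z)+\cV(\z)\ge\mu t\big(\tfrac12(1-\delta)+1-C_1\sqrt\delta\big)(1-a)+o(1).
\]
This gives \eqref{unit2} with $C_0=\max\{4,C_1\}$. \qed

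\end{document}
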